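# Fundamental Limits of Federated Learning with Random Energy Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices that run on harvested energy can train only when energy arrives, and nearby devices tend to gain and lose it together. We determine the optimal convergence exponent of smooth strongly convex federated learning, up to logarithmic factors, for every arrival process with independent rounds. Arrivals may be arbitrarily correlated across clients, and their law may change in every round. The exponent is $C/\sqrt\kappa$, where $\kappa$ is the condition number and $C$ is an effective number of rounds defined through linear mean estimation. An accelerated method with stateless clients attains it. No randomized first-order protocol does better in high dimension, however many local steps it takes. For identically distributed rounds, the same rate is attained without knowing the law, after a one-time observation period.

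## I. Introduction

Training on harvested energy can reduce the environmental cost of machine learning, but it lets the environment decide who participates. A cloud shades a whole neighborhood, and a depleted relay disconnects every device behind it. We would like to know how fast a model can be trained under a given process of this kind.

Güler and Yener [1] studied clients that need $E_i$ rounds to harvest the energy for one round of training. They proved an $O(1/K)$ bound after $K$ iterations, with a term that depends on $E_{\max}^2$. They asked for the fundamental limits of training under stochastic and unknown arrivals, and for the relationship between the arrival process and training performance.

Later work corrects participation bias under general availability models [2]–[5], with lower bounds in terms of the least available client [2], [3]. Tight time complexities are known for prescribed computation speeds [6]. For smooth strongly convex losses, the optimal number of rounds is $\tilde\Theta(\sqrt\kappa)$ under full participation [7], and $\tilde\Theta(N+\sqrt{N\kappa})$ when one of $N$ clients is sampled uniformly [8], [9]. Accelerated upper bounds exist for arbitrary sampling laws [10], [11]. To our knowledge, the optimal rate for a general law was not known.

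We find this rate for every process with independent rounds. The process determines a number $C(K)\le K$, and the best relative error after $K$ rounds is
$$\exp\big(-\tilde\Theta(C(K)/\sqrt\kappa)\big)$$
(Theorems 1 and 2). The process is therefore worth $C(K)$ rounds of full participation. For identically distributed rounds, the round complexity is
$$\tilde\Theta\big((E_{\max}+E_{\rm eff}\sqrt\kappa)\log(1/\epsilon)\big),\qquad E_{\rm eff}=\max\Big\{1,\ \sup_k k\sqrt{v_k}\Big\},$$
where $v_k$ is the minimax squared error of linearly estimating a client average from $k$ rounds. The quantity $E_{\rm eff}$ can exceed, by a power of $N$, the usual bound obtained by waiting for a group of clients to wake up (Proposition 1). Theorem 3 treats an unknown law.

The estimation risk that we use is due to Chen, Valiant and Valiant [12], in the Euclidean form studied by Brown-Cohen [13]. Our algorithm builds on snapshot momentum [8], nested variance reduction [14], optimistic online-to-batch conversion [15], and randomized debiasing [16]. The converse builds on chain constructions and random embeddings [7], [9], and on a theorem about iterated projections [17]. Its main new element is a chain of tensor products, along which progress requires solving a sequence of mean estimation problems.

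## II. Problem Formulation

### A. Federated Learning Setup

There are $N\ge2$ clients and a server. Client $i$ holds $D_i\ge1$ of the $D$ data points and has a local loss $F_i$ on $\mathbb R^d$. Let $p_i=D_i/D$ and $p(A)=\sum_{i\in A}p_i$. The global loss is
$$F(w)=\sum_{i=1}^Np_iF_i(w),$$
with minimizer $w^*$, minimum $F^*$, and condition number $\kappa$ (see Assumptions 1 and 2). Training starts at $0$. The *relative error* of an output $\hat w$ is $(F(\hat w)-F^*)/(F(0)-F^*)$. Local gradients are exact. Throughout, $c$ denotes a positive universal constant whose value may change.

### B. Energy Profile of the Clients

In round $t\in[K]$, a random set $\mathcal S_t\subseteq[N]$ of clients has the energy to participate. Energy is used when it arrives. The sets $\mathcal S_1,\dots,\mathcal S_K$ are independent of one another and of the losses. Their laws $P_1,\dots,P_K$ are arbitrary. For an interval $I$ of rounds, write $\mathcal S_I=\bigcup_{t\in I}\mathcal S_t$.

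**Main Problem.** Given $P_1,\dots,P_K$, what is the smallest relative error that a training protocol can guarantee?

### C. Effective Number of Rounds

A *weighting rule* assigns to each set $O\subseteq[N]$ a vector $a(O)\in\mathbb R^N$ supported on $O$. Negative weights are allowed. The *averaging risk* of an interval is
$$v(I)=\min_a\ \max_{\sum_ip_iy_i^2\le1}\ \mathbb E\Big(\sum_i\big(a_i(\mathcal S_I)-p_i\big)y_i\Big)^2.\tag{1}$$
Applied coordinatewise, an optimal rule estimates the average $\bar y=\sum_ip_iy_i$ of any fixed vectors with mean squared error at most $v(I)\sum_ip_i\|y_i\|^2$.

**Lemma 1.** (Dual form) With the maximum taken over Euclidean vectors,
$$v(I)=\max_{\sum_ip_i\|y_i\|^2\le1}\mathbb E\operatorname{dist}^2\big(\bar y,\operatorname{span}\{y_i:i\in\mathcal S_I\}\big).\tag{2}$$

*Proof.* Allowing vectors in (1) does not change the inner maximum. The objective is then convex in $a$ and linear in the Gram matrix of the $y_i$, which ranges over a compact convex set. Exchange the minimum and maximum by the minimax theorem, and minimize separately for each value of $\mathcal S_I$. ∎

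Hence $v(I)\le1$, and $v$ does not increase when $I$ grows. Taking $y=\mathbf 1_A/\sqrt{p(A)}$ gives
$$v(I)\ge p(A)\,\mathbb P[\mathcal S_I\cap A=\emptyset].\tag{3}$$
Call $I$ *incomplete* if $\mathbb P[\mathcal S_I\ne[N]]\ge1/2$. In that case some client is absent with probability at least $1/(2N)$, so $v(I)\ge1/(2D^2)$.

Define the *price* of an interval by
$$\pi(I)=\begin{cases}1,&|I|=1,\\ \min\{\sqrt\kappa,\ v(I)^{-1/2}\},&|I|\ge2\text{ and }I\text{ is incomplete},\\ \infty,&\text{otherwise}.\end{cases}$$
The *effective number of rounds* is
$$C(t)=\min\Big\{\sum_{I\in\mathcal I}\pi(I):\ \mathcal I\text{ partitions }[t]\text{ into intervals}\Big\},\qquad C(0)=0.$$
It depends on the arrival process only through $P_1,\dots,P_t$. Truncating or extending an optimal partition shows that
$$0\le C(t)-C(t-1)\le1,\qquad C(t')-C(t)\le\pi((t,t']).\tag{4}$$

## III. Federated Learning with Correlated Energy Arrivals

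The method has three components: polling, aggregation, and the model update. While the server is computing an average, every available client $i$ reports a fixed vector $y_i$. This is a gradient, or a difference of two gradients, at points sent by the server. Clients keep no state.

### A. Client polling

For $r\in[5,\infty]$, the routine $\mathrm{Poll}(r)$, started after round $t$, collects reports until the first $t'$ with
$$C(t')-C(t)>\min\{r,\sqrt\kappa\}.$$
Let $I=(t,t']$. If $I$ is incomplete, the routine returns the estimate given by an optimal rule for (1). Otherwise, it returns the exact average if $\mathcal S_I=[N]$, and restarts from $t'$ if not.

### B. Aggregation

The routine $\mathrm{Avg}(s)$ removes the bias of polling. Let $Y_l$ denote the output of $\mathrm{Poll}(5s2^l)$, where all these polls start at the same time and share the same reports. Draw $J\ge1$ independently with $\mathbb P[J=l]=2\cdot3^{-l}$. Wait for polls $0$, $J-1$ and $J$ to finish, and return
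$$Y_0+\tfrac12\,3^J(Y_J-Y_{J-1}).$$

### C. Global model update

Let $h$ be the least positive integer with $2^h\ge23(h+1)^{3/2}\sqrt\kappa$, and set
$$n=2^h,\qquad H=h+1,\qquad \alpha=(32H\kappa)^{-1/2},\qquad \gamma=\frac{\alpha}{\mu H}.$$
A *dyadic block* of level $k\in\{0,\dots,h\}$ is an integer interval $[l2^k,(l+1)2^k)\subseteq[0,n)$. Let $B_k(j)$ be the level-$k$ block containing $j$. For $j\ge1$, let $\mathcal P(j)$ be the set of powers of two dividing $j$, including $1$, and let $s(j)$ be the largest of them.

**Algorithm 1.** Start from $x_0=0$ and repeat the following epoch.

1. Compute $g_0=\nabla F(x_0)$ with $\mathrm{Poll}(\infty)$.
2. For $j=1,\dots,n-1$, set
$$z_j=x_0-\gamma\sum_{k=0}^h\Big(g_{j-1}+\sum_{l\in B_k(j),\,l<j}g_l\Big),\qquad x_j=\frac{\alpha z_j+\sum_{s\in\mathcal P(j)}x_{j-s}}{\alpha+|\mathcal P(j)|}.\tag{5}$$
Run $\mathrm{Avg}(s(j))$ on $y_i=\nabla F_i(x_j)-\nabla F_i(x_{j-s(j)})$, and add the result to $g_{j-s(j)}$ to obtain $g_j$.
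3. Replace $x_0$ by $\frac1n\sum_{j=0}^{n-1}x_j$.

After round $K$, output the current $x_0$.

The server needs $P_t$ only from round $t$ onward.

## IV. Convergence Analysis

**Assumption 1.** (Smoothness) Each $F_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** (Strong convexity) $F$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge3$.

Write $\mathsf D(x',x)=F(x')-F(x)-\langle\nabla F(x),x'-x\rangle$. Assumption 1 gives the standard inequalities
$$\|\nabla F(x)-\nabla F(x')\|^2\le\sum_ip_i\|\nabla F_i(x)-\nabla F_i(x')\|^2\le2L\,\mathsf D(x',x).\tag{6}$$
For the analysis, extend the process by $\mathcal S_t=[N]$ for $t>K$. Each added round increases $C$ by one. The *cost* of a routine is the increase in $C$ while it runs.

**Lemma 2.** (Unbiased aggregation) Conditionally on the past:

- $\mathrm{Poll}(\infty)$ returns $\bar y$ at expected cost at most $4\sqrt\kappa$.
- $\mathrm{Avg}(s)$ has mean $\bar y$, variance at most $s^{-2}\sum_ip_i\|y_i\|^2$, and expected cost at most $140s$.

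*Proof.* Normalize $\sum_ip_i\|y_i\|^2=1$. Each call starts at a stopping time, so the later rounds retain their laws.

By (4), a window $I$ of $\mathrm{Poll}(r)$ has at least two rounds and satisfies $\pi(I)>\min\{r,\sqrt\kappa\}$. If $I$ is incomplete, this forces $r<\sqrt\kappa$ and $v(I)<r^{-2}$. Otherwise the window gives the exact average with probability above $1/2$. Thus $\mathrm{Poll}(r)$ has mean squared error at most $r^{-2}$, and it is exact if $r\ge\sqrt\kappa$. It uses at most two windows in expectation, each costing at most $2\min\{r,\sqrt\kappa\}$.

Put $r=5s$. The mean of $\mathrm{Avg}(s)$ telescopes to $\bar y$, since $Y_l=\bar y$ for large $l$. As $\mathbb E\|Y_l-Y_{l-1}\|^2\le9\cdot4^{-l}r^{-2}$, the root mean squared error is at most
$$\frac1r+\Big(\sum_{l\ge1}\frac{3^l}2\cdot\frac9{4^lr^2}\Big)^{1/2}\le\frac5r=\frac1s.$$
The expected cost is at most $4r\big(1+\sum_{l\ge1}2\cdot3^{-l}(2^l+2^{l-1})\big)=28r$. ∎

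**Lemma 3.** (Progress in one epoch) An epoch started at $x_0$, with $\Delta=F(x_0)-F^*$, returns a point $\bar x$ with $\mathbb E[F(\bar x)]-F^*\le\Delta/2$.

*Proof.* Put $z_0=x_0$ and $\mathcal B=\sum_{j=1}^{n-1}\sum_{s\in\mathcal P(j)}\mathsf D(x_{j-s},x_j)$.

*Step 1: reduction to linear terms.* We have
$$F(x_j)-F(x_{j-s})+\mathsf D(x_{j-s},x_j)=\langle\nabla F(x_j),x_j-x_{j-s}\rangle,$$
$$\alpha(F(x_j)-F^*)\le\alpha\langle\nabla F(x_j),x_j-w^*\rangle.$$
Sum these, using $\sum_{s\in\mathcal P(j)}(x_j-x_{j-s})=\alpha(z_j-x_j)$ from (5). For each of the $h$ values of $s$, the function values telescope to $F(x_{n-s})-F(x_0)\ge-\Delta$. Therefore
$$\alpha\sum_{j<n}(F(x_j)-F^*)+\mathcal B\le h\Delta+\alpha\sum_{j<n}\langle\nabla F(x_j),z_j-w^*\rangle.\tag{7}$$

*Step 2: estimation errors.* Let $\zeta_l$ be the error of the call to $\mathrm{Avg}$ in step $l$, and let $J_l$ be the dyadic block $[l,l+s(l))$. Unrolling the recursion for $g_j$ gives
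$$e_j:=g_j-\nabla F(x_j)=\sum_{l:\,j\in J_l}\zeta_l.$$
By Lemma 2 and (6), the $\zeta_l$ are martingale differences with
$$\sum_ls(l)^2\,\mathbb E\|\zeta_l\|^2\le2L\,\mathbb E\mathcal B.\tag{8}$$
Each $\zeta_l$ occurs in at most two of the differences $e_j-e_{j-1}$. By orthogonality, (6) and (8),
$$\mathbb E\sum_{j=1}^{n-1}\|g_j-g_{j-1}\|^2\le4L\,\mathbb E\mathcal B+4\sum_l\mathbb E\|\zeta_l\|^2\le12L\,\mathbb E\mathcal B.\tag{9}$$

*Step 3: the estimated gradients.* For a dyadic block $B$, put $G_B=\sum_{j\in B}g_j$. Let $\mathcal G=\sum_{B\ne[0,n)}\|G_B\|^2$. We use
$$\sum_{l<j\text{ in }B}\langle g_l,g_j\rangle=\tfrac12\|G_B\|^2-\tfrac12\sum_{j\in B}\|g_j\|^2,$$
$$\sum_{j\ge1}\langle g_j,g_{j-1}\rangle\ge\tfrac12\sum_{j\ge0}\|g_j\|^2-\tfrac12\sum_{j\ge1}\|g_j-g_{j-1}\|^2.$$
When (5) is substituted into $\sum_j\langle g_j,z_j-w^*\rangle$, the terms $\|g_j\|^2$ cancel at each level. For the top block $G=G_{[0,n)}$, we have $\langle G,x_0-w^*\rangle-\frac\gamma2\|G\|^2\le\|x_0-w^*\|^2/(2\gamma)$. This yields
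$$\sum_j\langle g_j,z_j-w^*\rangle\le\frac{\|x_0-w^*\|^2}{2\gamma}-\frac\gamma2\mathcal G+\frac{\gamma H}2\sum_{j\ge1}\|g_j-g_{j-1}\|^2.\tag{10}$$

*Step 4: reuse of the errors.* We claim that $\sum_{j\in J_l}z_j$ equals a vector determined before call $l$, minus
$$\gamma V_l,\qquad V_l=\sum_{B\subsetneq J_l}\beta_{l,B}G_B,\qquad0\le\beta_{l,B}\le2H|B|.$$
Indeed, the inner sums in (5) contribute $(h-k)|B|G_B$ for each level-$k$ block $B\subsetneq J_l$ that is the left half of its parent. The terms $g_{j-1}$ contribute $H$ times the sum of $g$ over $J_l$ without its last point, and that set is a disjoint union of dyadic blocks. All other terms involve indices below $l$.

It follows that $-\mathbb E\sum_j\langle e_j,z_j-w^*\rangle=\gamma\sum_l\mathbb E\langle\zeta_l,V_l\rangle$. If $|B|=2^{-k}s(l)$, Young's inequality gives
$$2H|B|\,\|\zeta_l\|\|G_B\|\le\tfrac15\,2^{-k/2}\|G_B\|^2+5H^2s(l)^2\,2^{-3k/2}\|\zeta_l\|^2.$$
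For each $k\ge1$, the block $J_l$ contains $2^k$ such blocks $B$, and each $B$ lies in at most one such $J_l$. Since $\sum_{k\ge1}2^{-k/2}<5/2$, inequality (8) gives
$$-\mathbb E\sum_j\langle e_j,z_j-w^*\rangle\le\frac\gamma2\mathbb E\mathcal G+26\gamma H^2L\,\mathbb E\mathcal B.\tag{11}$$

Combining (9)–(11) with $\|x_0-w^*\|^2\le2\Delta/\mu$, we obtain
$$\mathbb E\sum_j\langle\nabla F(x_j),z_j-w^*\rangle\le\frac\Delta{\gamma\mu}+32\gamma H^2L\,\mathbb E\mathcal B.$$
Our parameters satisfy $32\alpha\gamma H^2L=1$ and $\alpha/(\gamma\mu)=H$, so $\mathbb E\mathcal B$ cancels in (7). By convexity, $\mathbb E[F(\bar x)]-F^*\le2H\Delta/(\alpha n)\le\Delta/2$. ∎

**Theorem 1.** Under Assumptions 1 and 2, for all laws $P_1,\dots,P_K$, with probability at least $3/4$ the output of Algorithm 1 has relative error at most
$$16\exp\Big(-\frac{C(K)}{c\sqrt\kappa\,\log^{5/2}\kappa}\Big).$$

*Proof.* Since $\sum_{j=1}^{n-1}s(j)=hn/2$, an epoch has conditional expected cost at most $\Gamma=4\sqrt\kappa+70hn=O(\sqrt\kappa\log^{5/2}\kappa)$. By Markov's inequality, with probability at least $7/8$ the first $\lfloor C(K)/(8\Gamma)\rfloor$ epochs cost at most $C(K)$, and so end by round $K$.

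Let $\Delta_l$ be the error after $l$ epochs. By Lemma 3, $2^l\Delta_l$ is a nonnegative supermartingale. With probability at least $7/8$, it never exceeds $8\Delta_0$. ∎

## V. Fundamental Performance Limits

We prove the converse for a much larger class of methods. In each round of a *$Q$-protocol*, every available client learns everything computed in earlier rounds. It then makes up to $Q$ adaptive value and gradient queries to its own loss, and reports all the answers. Queries and the output have norm at most $Q$. The protocol may be randomized, and may even know $\mathcal S_1,\dots,\mathcal S_K$ in advance. The number $Q$ is arbitrary and affects only the dimension of the hard instance.

In this section, assume $\max_ip_i\le2/3$, and put $\Lambda=\log_2(2KD)$.

A *link of strength $\lambda$* consists of a unit vector $u$ and vectors $\phi_1,\dots,\phi_N$ of norm at most one, such that
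$$\sum_ip_i\langle\phi_i,u\rangle\phi_i=\lambda u.\tag{12}$$
Let $V_O=\operatorname{span}\{\phi_i:i\in O\}$. A set $O$ is *blind* if $\operatorname{dist}^2(u,V_O)\ge1/2$. Subsets of blind sets are blind.

**Lemma 4.** (Links from averaging risk) If $v=v(I)>0$, there is a link of strength $v/(50\Lambda)$ for which $\mathcal S_I$ is blind with probability at least $v/(10\Lambda)$.

*Proof.* Take vectors $y_i$ attaining (2). Let $A_0=\{i:\|y_i\|\le1\}$, and $A_l=\{i:2^{l-1}<\|y_i\|\le2^l\}$ for $l\ge1$. Since $\|y_i\|\le\sqrt D$, at most $\Lambda$ classes are nonempty. Also $\sum_l4^lp(A_l)\le5$. Put
$$d_l^2=\mathbb E\operatorname{dist}^2\Big(\sum_{i\in A_l}p_iy_i,\ \operatorname{span}\{y_i:i\in\mathcal S_I\cap A_l\}\Big).$$
The triangle and Cauchy–Schwarz inequalities give $v\le\Lambda\sum_ld_l^2$. Hence some nonempty class $A=A_l$ has $d_l^2\ge4^lp(A)v/(5\Lambda)$.

Divide the vectors of this class by $2^l$, so that their norms are at most one. Let $\tilde y=\sum_{i\in A}p_iy_i/p(A)$ and $\eta^2=v/(10\Lambda p(A))$. The distance $Z$ from $\tilde y$ to $\operatorname{span}\{y_i:i\in\mathcal S_I\cap A\}$ satisfies $Z\le1$ and $\mathbb EZ^2\ge2\eta^2$. Thus $\eta\le1$ and $\mathbb P[Z\ge\eta]\ge\eta^2\ge v/(10\Lambda)$.

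Set $u=(1,0)$. Set $\phi_i=(\eta,y_i-\tilde y)/\sqrt5$ for $i\in A$, and $\phi_i=0$ otherwise. Then (12) holds with $\lambda=\eta^2p(A)/5=v/(50\Lambda)$.

If $Z\ge\eta$, there is a vector $\theta$ with $\|\theta\|\le1$ and $\langle\theta,\tilde y\rangle=\eta$ that is orthogonal to all $y_i$ with $i\in\mathcal S_I\cap A$. The vector $(1,\theta)$ is orthogonal to $V_{\mathcal S_I}$, has squared norm at most two, and has inner product one with $u$. So $\mathcal S_I$ is blind. ∎

**Lemma 5.** (Few informative rounds) There is an integer $R=O(\Lambda)$ with the following property. Let $I$ be incomplete, and take its link from Lemma 4. With probability at least $1-1/(8K)$, deleting fewer than $R$ rounds splits $I$ into intervals $I'$, possibly empty, for each of which $\mathcal S_{I'}$ is blind.

*Proof.* Write $I=(t_0,t_1]$ and $\beta(t)=\mathbb P[\mathcal S_{(t,t_1]}\text{ is blind}]$. This function is nondecreasing, and $\beta(t_0)\ge1/(20\Lambda D^2)$.

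Start at $t=t_0$. In each attempt, find the first $\tau\le t_1$ for which $\mathcal S_{(t,\tau]}$ is not blind, delete round $\tau$, and continue from $t=\tau$. Stop if there is no such round.

Given the current $t$, let $t'\le t_1$ be the last time with $\beta(t')\le2\beta(t)$. By independence,
$$\beta(t)\le\mathbb P[\mathcal S_{(t,t']}\text{ is blind}]\,\beta(t').$$
So $\mathcal S_{(t,t']}$ is blind with conditional probability at least $1/2$. In that event, the attempt either stops the procedure or more than doubles $\beta$. Only $O(\Lambda)$ doublings are possible, and a binomial tail bound finishes the proof. ∎

We next track the directions that the clients can discover. Given symmetric matrices $M_i$, a unit vector $e_0$, and an arrival sequence, let $W_0=\operatorname{span}\{e_0\}$. Let $W_{t,i}$ be the smallest $M_i$-invariant subspace containing $W_{t-1}$, and put
$$W_t=W_{t-1}+\sum_{i\in\mathcal S_t}W_{t,i}.$$

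**Lemma 6.** (Tensor chain) There are a finite-dimensional Euclidean space $\mathcal H$, a unit vector $e_0$, and matrices $0\preceq M_i\preceq(L-\mu)\mathrm{Id}$, all nonrandom, such that the minimizer $X^*$ of
$$f(X)=\frac12\sum_ip_i\langle X,M_iX\rangle+\frac\mu2\|X\|^2-\mu\langle e_0,X\rangle$$
satisfies, with probability at least $7/8$,
$$\frac\mu2\operatorname{dist}^2(X^*,W_K)\ge\frac12\exp\Big(-\frac{c\Lambda^3C(K)}{\sqrt\kappa}\Big)\big(f(0)-f(X^*)\big).$$

*Proof.* *Step 1: the sequence of links.* Since $\max_ip_i\le2/3$, some set $A$ has $1/3\le p(A)\le2/3$. The *gate* is the link of strength $1/3$ in $\mathbb R^2$ given by
$$u=\frac{(1,1)}{\sqrt2},\qquad\phi_i=\frac{(1,0)}{\sqrt{3p(A)}}\ \ (i\in A),\qquad\phi_i=\frac{(0,1)}{\sqrt{3p(A^c)}}\ \ (i\notin A).$$
Read an optimal partition for $C(K)$ from left to right. For a single round, list one gate.For a longer interval, list the pair consisting of its link from Lemma 4 and a gate, $R$ times. The list has $m\le2RK$ entries.

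By Lemma 5, with probability at least $7/8$ we can cut $[K]$ into consecutive, possibly empty, cells $I_1,\dots,I_m$ such that:

- if entry $a$ is a gate, then $|I_a|\le1$;
- otherwise, $\mathcal S_{I_a}$ is blind for entry $a$.

Repeat each entry $b=\lceil\log_2(4m)\rceil=O(\Lambda)$ times, and call these copies a *block*. We obtain $n=mb$ links. Link $k$ has vectors $u_k,\phi_i^k$ in a space $\mathcal E_k$, and strength $\lambda_k$.

*Step 2: the losses.* Put $\chi^2=(\kappa-1)/2$ and $s_k=\lambda_k^{-1/2}$, with $s_0=0$ and $s_{n+1}=\chi$. Let $\omega_k=s_k+s_{k+1}$, and
$$\mathcal H=\bigoplus_{k=0}^n\mathcal H_k,\qquad\mathcal H_0=\mathbb Re_0,\qquad\mathcal H_k=\mathcal E_1\otimes\cdots\otimes\mathcal E_k.$$
Define
$$T_kX=\frac{X_k}{\sqrt{\omega_k}}-\frac{X_{k-1}\otimes u_k}{\sqrt{\omega_{k-1}}},\qquad\langle X,M_iX\rangle=\mu\chi^2\sum_{k=1}^ns_k\big\|(\mathrm{Id}\otimes(\phi_i^k)^\top)T_kX\big\|^2.$$
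We have $\sum_ks_k\|T_kX\|^2\le2\|X\|^2$, so $M_i\preceq(L-\mu)\mathrm{Id}$.

*Step 3: the minimizer.* Let $\mathbf u_0=e_0$ and $\mathbf u_k=u_1\otimes\cdots\otimes u_k$. By (12), the span of these vectors is invariant under $\sum_ip_iM_i$. Hence $X_k^*=\sqrt{\omega_k}\,\psi_k\mathbf u_k$, where $\psi$ minimizes
$$\sum_{k=1}^n\frac{\chi^2}{2s_k}(\psi_k-\psi_{k-1})^2+\frac12\sum_{k=0}^n\omega_k\psi_k^2-\sqrt{\omega_0}\,\psi_0.$$
Put $\sigma_k=\sum_{l\ge k}\omega_l\psi_l$. Summing the optimality conditions gives
$$\psi_{k-1}=\psi_k+s_k\sigma_k/\chi^2,\qquad\sigma_0=\sqrt{\omega_0}.$$
Thus all $\psi_k$ are positive, and $f(0)-f(X^*)=\frac\mu2\psi_0\sigma_0$. The recursion also implies
$$\psi_{k-1}+\frac{\sigma_{k-1}}\chi\le\Big(1+\frac{\omega_{k-1}}\chi\Big)\Big(1+\frac{s_k}\chi\Big)\Big(\psi_k+\frac{\sigma_k}\chi\Big).$$
With $\Pi=\prod_{k=1}^n(1+s_k/\chi)$, iteration gives $\psi_0+\sigma_0/\chi\le2\Pi^3\psi_n$. Since $\omega_n\ge\chi$,
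$$\psi_0\sigma_0\le\frac\chi4\Big(\psi_0+\frac{\sigma_0}\chi\Big)^2\le\Pi^6\|X_n^*\|^2.\tag{13}$$

A link from Lemma 4 has $s_k=\sqrt{50\Lambda/v(I)}\le10D\sqrt\Lambda$. Consequently,
$$\ln(1+s_k/\chi)\le\min\{s_k/\chi,\ c\Lambda\}\le c\Lambda\pi(I)/\sqrt\kappa.$$
The final bound holds for gates too, since $\pi(I)\ge1$. Each interval contributes $O(\Lambda^2)$ links, so
$$\ln\Pi\le c\Lambda^3C(K)/\sqrt\kappa.\tag{14}$$

*Step 4: the discoverable directions.* Associate with a word $(i_1,\dots,i_k)$, $k\le n$, the tensor $\phi^1_{i_1}\otimes\cdots\otimes\phi^k_{i_k}$. The empty word corresponds to $e_0$. Call a word *feasible by time $t$* if there are rounds $t_1\le\cdots\le t_k\le t$ such that $i_l\in\mathcal S_{t_l}$ for every $l$, and letters with equal times are equal.

The matrix $M_i$ maps the tensor of a word to a linear combination of the tensors of four words: the word itself, the word with $i$ appended, the word with its last letter deleted, and the word with its last letter replaced by $i$.

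Consider the words feasible by time $t-1$, followed by any number of copies of $i$. Their tensors therefore span an $M_i$-invariant subspace. By induction on $t$, the space $W_K$ lies in the span of the tensors of words feasible by time $K$.

*Step 5: an undiscovered direction.* Suppose the cells of Step 1 exist. Take a feasible word of full length $n$, and let $\nu(k)$ be the index of the cell containing $t_k$. Let $a$ be the least index with $\nu(ab)\le a$; the index $m$ has this property. If $a>1$, minimality gives $\nu((a-1)b)\ge a$. Since $\nu$ is nondecreasing, *every letter of block $a$ has its time in cell $a$*.

The factor of the tensor in that block thus lies in the subspace
$$Z_a=\begin{cases}\operatorname{span}\{(1,0)^{\otimes b},(0,1)^{\otimes b}\},&\text{if entry }a\text{ is a gate},\\ (V_{\mathcal S_{I_a}})^{\otimes b},&\text{otherwise}.\end{cases}$$
For each block, let $Y_a$ be the projection of its vector $u^{\otimes b}$ onto $Z_a^\perp$. In both cases,
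$$\langle Y_a,u^{\otimes b}\rangle=\|Y_a\|^2\ge1-2^{1-b}.$$
The vector $Y_1\otimes\cdots\otimes Y_m\in\mathcal H_n$ is orthogonal to the tensor of every feasible word, and hence to $W_K$. Therefore
$$\operatorname{dist}^2(X^*,W_K)\ge(1-2^{1-b})^m\|X_n^*\|^2\ge\tfrac12\|X_n^*\|^2.$$
Combine this with (13) and (14). ∎

A general protocol can query outside the discovered subspace. We modify the losses so that small accidental overlaps reveal nothing. Our subspaces have no common orthogonal basis, so the coordinatewise modification of [9] does not apply. Below, $P_W$ denotes orthogonal projection onto $W$.

**Lemma 7.** (Flattening near subspaces) Let $\mathcal W$ be a finite family of subspaces of $\mathcal H$. Let $q(X)=\frac12\langle X,MX\rangle$, where $0\preceq M\preceq L'\,\mathrm{Id}$. There are convex $L'$-smooth functions $q^\delta$, converging locally uniformly to $q$ as $\delta\downarrow0$, such that
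$$q^\delta(X)=q^\delta(P_WX),\qquad\nabla q^\delta(X)=\nabla q^\delta(P_WX)\in W$$
whenever $W\in\mathcal W$ is $M$-invariant and $\operatorname{dist}(X,W)\le\delta$.

*Proof.* We first recall a form of the result of [17]. There is a constant $\Gamma_{\mathcal W}$ such that every path $y_0,\dots,y_k$ of successive projections onto members of $\mathcal W$ satisfies
$$\sum_{l<k}\|y_{l+1}-y_l\|\le\Gamma_{\mathcal W}\big(\|y_0\|^2-\|y_k\|^2\big)^{1/2}.\tag{15}$$

For completeness, we prove this by induction on $|\mathcal W|$, the empty family being trivial. Remove the component in $\bigcap\mathcal W$, which never changes. On the orthogonal complement, compactness gives $\|y\|\le\Gamma'\max_W\operatorname{dist}(y,W)$ for some $\Gamma'$. Cut the path into minimal runs that use every member of $\mathcal W$, and a remainder. By induction, treating the last step of each run separately, every piece satisfies (15) with a common constant.

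A complete run visits every $W$, so its initial norm is at most $\Gamma'$ times its length. It therefore loses a fixed fraction of its squared norm. If there is a complete run, the lengths are bounded by a geometric series of order $\|y_0\|$, and the first run loses a fixed fraction of $\|y_0\|^2$. Otherwise the path is its own remainder. This proves (15).

Let $\Omega(y)$ be the supremum of the lengths of such paths starting at $y$. It is finite, and is a supremum of seminorms. Choosing $P_W$ as the first projection gives
$$\Omega(y)\ge\operatorname{dist}(y,W)+\Omega(P_Wy).\tag{16}$$
With $q^*$ denoting the convex conjugate, set
$$q^\delta(X)=\max_y\big\{\langle X,y\rangle-q^*(y)-\delta\Omega(y)\big\}.$$
This is the conjugate of a $(1/L')$-strongly convex function. It is therefore convex and $L'$-smooth, and its gradient is the unique maximizer. Convergence follows from $q(X)-\delta\Omega(MX)\le q^\delta(X)\le q(X)$.

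If $W$ is $M$-invariant, then $q^*(P_Wy)\le q^*(y)$. If also $\operatorname{dist}(X,W)\le\delta$, then (16) shows that replacing $y$ by $P_Wy$ does not decrease the objective. The maximizer therefore lies in $W$, where the objective depends on $X$ only through $P_WX$. ∎

**Theorem 2.** Let $\kappa\ge3$ and $\max_ip_i\le2/3$. For all laws $P_1,\dots,P_K$, every $Q$, and every sufficiently large $d$, there is a distribution over $L$-smooth, $\mu$-strongly convex local losses on which every $Q$-protocol has, with probability at least $3/4$, relative error at least
$$\frac14\exp\Big(-\frac{c\log^3(2KD)\;C(K)}{\sqrt\kappa}\Big).$$

*Proof.* Take the instance of Lemma 6, and let $r=\dim\mathcal H$. Let $\mathcal W$ consist of the spaces $W_{t,i}$ for all possible arrival sequences. Apply Lemma 7 to each $M_i$, obtaining $q_i^\delta$. For a uniformly random isometric embedding $U:\mathcal H\to\mathbb R^d$, define
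$$F_i(w)=q_i^\delta(U^\top w)+\frac\mu2\|w\|^2-\mu\langle Ue_0,w\rangle.$$
These losses are $L$-smooth and $\mu$-strongly convex. The minimizer of $F$ is $UX^\delta$ for some $X^\delta$ independent of $U$. As $\delta\downarrow0$, we have $X^\delta\to X^*$ and $F(0)-F^*\to f(0)-f(X^*)$.

Fix the arrival sequence and the protocol's random seed. In an *ideal run*, answer client $i$ in round $t$ using $q_i^\delta(P_{W_{t,i}}U^\top w)$ in place of $q_i^\delta(U^\top w)$. By induction, that client's queries and answers depend on $U$ only through its restriction to $W_{t,i}$. The output depends only on the restriction to $W_K$.

If $w$ is determined by $U|_W$ and $\|w\|\le Q$, rotational invariance gives
$$\mathbb E\operatorname{dist}^2(U^\top w,W)\le\frac{rQ^2}{d-r}.$$
There are at most $NKQ+1$ queries and outputs. For large $d$, with probability at least $7/8$ all the corresponding distances are at most $\delta$. On this event, Lemma 7 shows that the ideal and actual runs coincide. Hence
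$$\|\hat w-w^*\|\ge\operatorname{dist}(X^*,W_K)-\delta-\|X^\delta-X^*\|.$$
Choose $\delta$ small and then $d$ large. Strong convexity and Lemma 6 give the claim. ∎

## VI. Stationary and Unknown Energy Arrivals

Suppose now that the rounds are identically distributed. Let $E_i=1/\mathbb P[i\in\mathcal S_1]<\infty$ be the mean renewal cycle of client $i$, and let $E_{\max}=\max_iE_i$. Put $v_k=v([k])$, $v_0=1$, and $E_{\rm eff}=\max\{1,\sup_kk\sqrt{v_k}\}$.

**Corollary 1.** If $K\ge E_{\max}\ln(2N)$, then
$$\frac K{E_{\rm eff}+E_{\max}\ln(2N)/\sqrt\kappa}\le C(K)\le\frac{cK}{E_{\rm eff}+E_{\max}/\sqrt\kappa}.$$
Thus, for such horizons, $\max_ip_i\le2/3$ and $\epsilon\le1/8$, it is necessary and sufficient to use $\tilde\Theta\big((E_{\max}+E_{\rm eff}\sqrt\kappa)\log(1/\epsilon)\big)$ rounds. The notation hides powers of $\log(\kappa KD)$.

*Proof.* Let $k_0$ be the largest incomplete length, or zero if there is none. Union bounds give $E_{\max}/2-1<k_0\le E_{\max}\ln(2N)$. Every interval satisfies $|I|/\pi(I)\le E_{\rm eff}+k_0/\sqrt\kappa$, which proves the first inequality.

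Partitions into single rounds, or into intervals of length $k\le k_0$ and a remainder, show that
$$\frac K{C(K)}\ge\frac12\max\Big\{1,\ \max_{k\le k_0}k\sqrt{v_k},\ \frac{k_0}{\sqrt\kappa}\Big\}.$$
For $k>k_0$, put $l=\lfloor(k-k_0)/(k_0+1)\rfloor$. After the first $k_0$ rounds there are $l$ independent windows, each containing all clients with probability above $1/2$. By (2), $v_k\le2^{-l}v_{k_0}$. Hence $k\sqrt{v_k}\le3(1+k_0\sqrt{v_{k_0}})$, and the second inequality follows. ∎

**Range of the effective cycle.** Let $\rho(A)=\mathbb P[\mathcal S_1\cap A\ne\emptyset]$. Then
$$\frac16\max_{A\ne\emptyset}\frac{\sqrt{p(A)}}{\rho(A)}\le E_{\rm eff}\le\Big(\sum_ip_iE_i^2\Big)^{1/2}.\tag{17}$$
For the left side, use (3) with $k=\lfloor1/(2\rho(A))\rfloor$, or use $E_{\rm eff}\ge1$ if this is zero. For the right side, the weights $a_i=p_i$ on the observed clients give $v_k\le\sum_ip_ie^{-k/E_i}\le k^{-2}\sum_ip_iE_i^2$.

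**Independent and common sources.** For independent clients, inverse-probability weights give $v_k\le\max_ip_i/(e^{k/E_i}-1)\le2k^{-2}\max_ip_iE_i^2$. With (17), this shows $E_{\rm eff}=\Theta(1+\max_iE_i\sqrt{p_i})$. If instead all clients wake together with probability $1/E$, then $E_{\rm eff}=\Theta(E)$. Correlation alone can thus slow training by a factor of order $\sqrt N$, up to logarithms.

**Negative weights.** Arrange equally weighted clients in a square array. If each round wakes one uniformly random row, (17) gives $E_{\rm eff}=\Omega(N^{1/4})$. If it also wakes an independent uniformly random column, then $E_{\rm eff}=1$.

To see this, add the averages over the $k$ sampled rows and the $k$ sampled columns, and subtract the average over their $k^2$ crossings. The row and column effects cancel. The error is an average of $k^2$ uncorrelated interaction terms, each of variance at most one. So $v_k\le k^{-2}$ by (2).

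In these examples, the left side of (17) determines $E_{\rm eff}$ or already certifies the slowdown. In general it can miss a polynomial factor.

**Proposition 1.** (Waiting times do not give the rate) For infinitely many $N$, there is a law on equally weighted clients such that $\rho(A)\ge\sqrt{p(A)/2}$ for all $A$, while $E_{\rm eff}=\Omega(N^{1/12})$.

*Proof.* Let $q\ge5$ be prime. Take the bipartite incidence graph of the $q^2$ points and $q^2$ nonvertical lines of $\mathbb F_q^2$. The clients are its $N=q^3$ edges. With probability $q^{-1/2}$, a round wakes everyone. Otherwise it wakes the edges at one uniformly random vertex.

Any $n_1$ points and $n_2$ lines have at most $n_1n_2/q+\sqrt{qn_1n_2}$ incidences [18]. So if a nonempty edge set $A$ touches a fraction $\beta$ of the vertices, then $p(A)\le\beta^2+\beta q^{-1/2}$. Since $\rho(A)\ge\max\{\beta,q^{-1/2}\}$, the first claim follows.

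Let $k=\lfloor\sqrt q/2\rfloor$. With probability at least $1-k/\sqrt q-k^2/(4q)\ge7/16$, none of $k$ rounds wakes everyone and the set $O$ of chosen vertices spans no edge. Take orthonormal vectors $e_\star$ and $e_x$, one for each vertex $x$. For the edge $xx'$, put
$$y_{xx'}=\frac{e_\star+\sqrt k(e_x+e_{x'})}{\sqrt{1+2k}},\qquad\text{and let}\quad\theta=e_\star-\frac1{\sqrt k}\sum_{x\in O}e_x.$$
On the above event, $\theta$ is orthogonal to every observed vector, $\|\theta\|^2\le2$, and $\langle\theta,\bar y\rangle\ge(1-k/q^2)/\sqrt{1+2k}$. By (2), $v_k=\Omega(1/k)$. Therefore $E_{\rm eff}=\Omega(\sqrt k)=\Omega(N^{1/12})$. ∎

Finally, the weights can be learned from the arrivals. Online gradient methods were used for the estimation problem (1) in [13].

**Theorem 3.** Suppose that all the server knows about the arrival law is two numbers $\bar E\ge E_{\max}$ and $\hat E\in[E_{\rm eff},\bar E]$. Under Assumptions 1 and 2, it can reach relative error $\epsilon\le1/2$ with probability at least $3/4$ in
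$$\operatorname{poly}(N,\bar E)+O\Big(\big(\bar E\log N+\hat E\sqrt\kappa\log^{5/2}\kappa\big)\log\frac1\epsilon\Big)$$
rounds. The first term does not depend on $\kappa$, $\epsilon$ or $d$.

*Proof.* We implement $\mathrm{Poll}(r)$ for $r=5\cdot2^l$, with risk at most $r^{-2}$ and expected duration $O(\hat Er)$. If $\hat Er\ge\bar E\ln(2N)$, or if $r=\infty$, wait for every client. This is exact and takes $O(\bar E\log N)$ rounds in expectation.

There remain $\ell=O(\log(2\bar EN))$ values of $r$. For each, use a window of $k=\lceil2\hat Er\rceil$ rounds, so that $v_k\le1/(4r^2)$.

Represent weights by $b_i=(a_i-p_i)/\sqrt{p_i}$. The risk of a rule is then $\lambda_{\max}(\mathbb E\,bb^\top)$. For $\Sigma\succeq0$ of trace one, let $b_\Sigma(O)$ minimize $b^\top(\Sigma+\mathrm{Id}/N)b$ over weights supported on $O$. Comparison with $a=0$, and with an optimal rule, gives
$$\|b_\Sigma\|^2\le2N,\qquad\mathbb E\,b_\Sigma^\top\Sigma b_\Sigma\le2v_k.$$

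Observe $m$ disjoint windows. In window $j$, form $G_j=b_{\Sigma_j}b_{\Sigma_j}^\top$, where $\Sigma_j$ is chosen by projected online gradient ascent with gains $\langle\Sigma,G_j\rangle$. In Frobenius norm, the domain has diameter $\sqrt2$ and $\|G_j\|\le2N$. The regret is at most the product of these two bounds and $\sqrt m$ [19], so
$$\lambda_{\max}\Big(\sum_jG_j\Big)\le\sum_j\langle\Sigma_j,G_j\rangle+3N\sqrt m.$$
Let $\bar G_j$ be the mean of $G_j$ given the earlier windows. The martingales $\sum_j(G_j-\bar G_j)$ and $\sum_j\langle\Sigma_j,G_j-\bar G_j\rangle$ each have expected norm at most $2N\sqrt m$. Consequently,
$$\mathbb E\Big[\Big(\lambda_{\max}\Big(\frac1m\sum_j\bar G_j\Big)-2v_k\Big)_+\Big]\le\frac{7N}{\sqrt m}.$$

The eigenvalue in this display is the risk of the rule that uses $b_{\Sigma_j}$ for a fresh uniform index $j$. Take $m=\lceil(168\ell Nr^2)^2\rceil$. By Markov's inequality, with probability at least $11/12$ all the learned rules have risk at most $r^{-2}$.

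The debiasing argument of Lemma 2, and then Lemma 3, apply to these polls. Run $\lceil\log_2(12/\epsilon)\rceil$ epochs. Markov's inequality bounds the error and the duration, each with failure probability at most $1/12$. ∎

## VII. Conclusion

For every arrival process with independent rounds, the optimal convergence exponent of smooth strongly convex federated learning is $C(K)/\sqrt\kappa$, up to logarithmic factors. It is governed by how accurately the clients seen in each time window allow the server to estimate an average. This answers the question of [1] on fundamental limits for this class of processes, including unknown stationary laws.

The characterization assumes exact local gradients and no dominant client, and the converse uses a very large dimension. Energy storage, arrivals with memory, and gradient noise are not covered.
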